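# Error probability in character recognition with t-wise independent features

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A character $\Theta$ is drawn from an alphabet $\Theta_1,\dots,\Theta_m$ with probabilities $p_1,\dots,p_m$, and is to be recognized from features $X_1,\dots,X_n$. Let $f_{ik}$ be the pdf of $X_k$ given $\Theta=\Theta_i$. The features may take values in arbitrary spaces. Chu and Chueh [3] assume that

$$\int |f_{ik}-f_{jk}|\ \ge\ 2\delta\qquad\text{for all } i\ne j \text{ and all } k, \tag{1}$$

and show that, for independent features, the error probability of the Bayes decision function tends to 0 as $n\to\infty$. We take $0<\delta<1$.

They add that similar results hold for dependent features, provided that the Central Limit Theorem applies. Their example is $M$-dependence, which they describe as the independence of any two features more than $M$ places apart. So described, it is a condition on pairs, and is weaker than the condition of Hoeffding and Robbins [6] which they cite. In this paper we determine how much such a condition guarantees.

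Call the features *$t$-wise independent* if, given $\Theta$, any $t$ or fewer of them are independent. Let $E_t(m,n)$ be the supremum of the Bayes error probability over all $p_i$ and all $t$-wise independent features satisfying (1). Let $E_t^0(m,n)$ be the same supremum with all $p_i=1/m$. Put $s=\lfloor t/2\rfloor$. Our main result is that, for fixed $t\ge2$ and $\delta$, as $m\to\infty$ and $m/n^s\to0$,

$$E_t(m,n)\sim \max\Big\{K_1,\frac{K_2}{2}\Big\}\frac{m}{n^s},\qquad E_t^0(m,n)\sim \frac{K_2}{2}\,\frac{m}{n^s}. \tag{2}$$

The constants are defined in (5) by extremal problems in one function. For even $t$ we solve these problems: $K_1=s!/V_1^s$ and $K_2=s!/V_2^s$, where

$$V_1=\begin{cases}4\delta^2,&\delta\le 1/2,\\[2pt] \dfrac{\delta}{1-\delta},&\delta\ge 1/2,\end{cases}\qquad V_2=\begin{cases}3\delta^2,&\delta\le 1/3,\\[2pt] \dfrac{8}{9(1-\delta)}-1,&\delta\ge 1/3.\end{cases} \tag{3}$$

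For odd $t$ we leave them in variational form. Three consequences are the following.

(a) For pairwise independent features and $\delta\le1/2$, the worst error probability in the range of (2) is asymptotic to $m/(4n\delta^2)$. Thus the number of features must grow linearly with the alphabet, whatever decision function is used. For independent features, order $\log m$ suffices (see, e.g., [2, Theorem 11]).

(b) Under the pairwise form of $M$-dependence, the same formula holds with $n$ replaced by $\lceil n/(M+1)\rceil$.

(c) For fixed $\delta\le1/2$, a vanishing error with $O(\log m)$ features can be guaranteed when $t$ is of order $\log m$, but not when $t=o(\log m)$.

The closest earlier work concerns a single sum or a single distribution. Tail bounds under limited independence are given in [11] and, sharp in order, in [12]. Benjamini, Gurel-Gurevich and Peled [1] and Peled, Yadin and Yehudayoff [9] use the classical moment problem to estimate the largest probability that $t$-wise independent bits all equal 1. O'Donnell and Zhao [8] use duality to find a $t$-wise uniform distribution containing a given distribution as a component. Section 2 builds on these ideas.

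Adding tail bounds over the competing characters gives an upper bound of order $m/n^s$, with a constant that is too large. To our knowledge, no matching lower bound for large alphabets was known, nor was the correct constant. The constant is attained by a decision function that uses the rank of a character's likelihood within small groups of characters. It requires only the $p_i$ and the pdfs of the individual features.

Section 2 treats two distributions. Section 3 constructs the unfavorable alphabets, and Section 4 the decision function. Section 5 contains (2), its consequences and a numerical comparison.

## 2. THE CASE OF TWO DISTRIBUTIONS

By the *distance* between two distributions we mean half the integral of the absolute difference of their pdfs.

**Definition 1.** A *profile* is a nonnegative, nondecreasing, nonconstant step function $h$ on $(0,1)$ with $\int h=1$. If its steps have lengths $P_1,\dots,P_J>0$ and heights $h_1,\dots,h_J$, it determines two distributions $P=(P_a)$ and $Q=(h_aP_a)$ on $\{1,\dots,J\}$. Put

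$$\sigma^2=\int(h-1)^2,\quad H=\max h,\quad D_1=\tfrac12\int|h-1|,\quad D_2=\tfrac12\iint|h(u)-h(u')|,$$

$$\kappa(h)=\frac{s!}{\sigma^{2s}H^{\,t-2s}}, \tag{4}$$

$$K_l=K_l(\delta)=\sup\{\kappa(h):D_l(h)\ge\delta\},\qquad l=1,2. \tag{5}$$

Here $D_1$ is the distance between $P$ and $Q$, and $D_2$ is the distance between $P\times Q$ and $Q\times P$. Jensen's inequality, Schwarz's inequality and the monotonicity of $h$ give, respectively,

$$D_1\le D_2,\qquad 2D_2^2\le\sigma^2,\qquad D_2=\int_0^1(2u-1)h(u)\,du. \tag{6}$$

**Theorem 1.** *We have $0<K_1\le K_2<\infty$, and $K_2(\delta)$ is continuous from the left. If $t$ is even, then $K_l=s!/V_l^s$, with $V_l$ as in (3).*

*Proof.* The first assertion follows from (6) and the existence of two-step profiles with $D_1=\delta$.

Fix a profile $h^*$ with $D_2(h^*)>\delta$, and suppose that $\delta/2\le D_2(h)<\delta$. By (6), the profile $(1-\lambda)h+\lambda h^*$ has $D_2=\delta$ for some $\lambda=O(\delta-D_2(h))$. Its $\sigma$ and $H$ exceed those of $h$ by at most $\lambda\sigma(h^*)$ and $\lambda H(h^*)$. Since $\sigma(h)\ge\delta/\sqrt2$ and $H(h)\ge1$, we get $\kappa(h)\le(1+O(\lambda))K_2(\delta)$. This proves the continuity.

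For even $t$ we must minimize $\sigma^2$. Let $D_1\ge\delta$, and let $\alpha$ be the length of $\{h>1\}$. Then $\alpha\le1-D_1$, and Schwarz's inequality on this set and its complement gives
$$\sigma^2\ge \frac{D_1^2}{\alpha(1-\alpha)}\ge V_1.$$
Equality holds for the two-step profile with $D_1=\delta$ and $\alpha=\min(1/2,1-\delta)$.

Now let $D_2\ge\delta$. Put $w=\min\{1,3(1-\delta)/2\}$ and $\psi(u)=\max(2u-1,1-2w)$. Then $\int\psi h\ge\delta$, and $\psi$ has mean $(1-w)^2\le\delta$ and variance $w^3(4/3-w)$. Hence
$$\sigma^2\ge\frac{(\delta-(1-w)^2)^2}{w^3(4/3-w)}=V_2 .$$
Equality holds for $1+3\delta(2u-1)$ if $\delta\le1/3$, and for $2(u-1+w)_+/w^2$ if $\delta\ge1/3$. These functions are uniform limits of profiles, and left continuity completes the proof. ∎

The bound $V_1$ is a known Pinsker-type inequality [10], and $\sigma^2\ge3D_2^2$ is the classical bound on Gini's mean difference [5].

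The next theorem shows that $t$-wise independent observations from $P$ can imitate independent observations from $Q$ with probability nearly $\kappa(h)n^{-s}$.

**Theorem 2.** *Let $h$ be a profile and $0<\kappa<\kappa(h)$. For all large $n$ there is a $t$-wise independent distribution $W$ on $\{1,\dots,J\}^n$, with all marginals equal to $P$, such that $W\ge\kappa n^{-s}Q^n$ at every point.*

*Proof.* Let $N=(N_a)$ count the symbols in a sequence. Put $Z=(N-nP)/\sqrt n$, a point of the space $\Sigma=\{z:\sum z_a=0\}$. Let $\Pi$ be the space of polynomials of degree at most $t$ on $\Sigma$.

Under an exchangeable distribution, the probability of given symbols in $t$ given places is the expectation of a polynomial of degree $t$ in $N$. It therefore suffices to find an exchangeable $W\ge\kappa n^{-s}Q^n$ which gives every $p(Z)$, $p\in\Pi$, the same expectation as $P^n$ does.

Put $v=Q-P$ and $c=1/(H-1)$. Then $Q'=P-cv$ is a probability distribution. Define
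$$\nu_n=\kappa n^{-s}Q^n\quad(t\text{ even}),\qquad \nu_n=\kappa n^{-s}\big(Q^n+c^{-t}Q'^{\,n}\big)\quad(t\text{ odd}).$$
Under $Q^n$, the vector $Z-\sqrt n\,v$ has mean 0 and bounded moments. Hence a homogeneous $p$ of degree $d$ has expectation $n^{d/2}p(v)+O(n^{(d-2)/2})$. The same holds under $Q'^{\,n}$, with $-cv$ in place of $v$. For odd $t$ the leading terms of degree $t$ cancel in $\nu_n$, and those of degree $2s$ add with the factor $1+1/c=H$. In both cases,
$$\int p(Z)\,d\nu_n\to\kappa H^{t-2s}p_{2s}(v)\qquad(p\in\Pi),$$
where $p_{2s}$ is the homogeneous part of $p$ of degree $2s$.

Under $P^n$, the moments of $Z$ tend to those of a vector $\Gamma$ which is standard normal on $\Sigma$ for the norm $\|z\|^2=\sum z_a^2/P_a$. Since $\|v\|=\sigma$, the vector $e=v/\sigma$ has norm 1. With $\lambda=\kappa/\kappa(h)<1$, we obtain
$$\Lambda_n(p):=\int p(Z)\,d(P^n-\nu_n)\ \to\ \Lambda(p):=\mathbb E\,p(\Gamma)-\lambda\,s!\,p_{2s}(e).$$

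We claim that $\Lambda(p)>0$ for every nonzero $p\in\Pi$ which is nonnegative on $\Sigma$. Such a $p$ has degree at most $2s$. Write $\Gamma=\zeta e+\Gamma'$, where $\zeta$ is standard normal and independent of $\Gamma'$. Let $\zeta^*$, also independent of $\Gamma'$, have the Gauss quadrature distribution on the $s$ zeros of the monic Hermite polynomial $\mathrm{He}_s$. The moments of $\zeta^*$ and $\zeta$ agree through order $2s-1$, and
$$\mathbb E\,\zeta^{2s}-\mathbb E\,\zeta^{*2s}=\mathbb E\,\mathrm{He}_s(\zeta)^2=s!.$$
It follows that
$$\Lambda(p)=(1-\lambda)\,\mathbb E\,p(\Gamma)+\lambda\,\mathbb E\,p(\zeta^*e+\Gamma')>0 .$$

By the separating hyperplane theorem, $\Lambda$ is interior to the convex cone generated by the evaluations $p\mapsto p(z)$, $z\in\Sigma$. Take a simplex in this cone with $\Lambda$ in its interior. Its vertices are nonnegative combinations of evaluations at finitely many points $z$. Each such point is a limit, as $n\to\infty$, of attainable values of $Z$. Replace the points by these values. For large $n$, the perturbed simplex contains $\Lambda_n$.

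Thus $\Lambda_n$ is a nonnegative combination of evaluations at attainable values of $Z$. Spread each coefficient uniformly over the sequences having that value, and call the resulting measure $R$. Then $W=\nu_n+R$ has the required expectations, including total mass 1. ∎

For even $t$ and a point mass $Q$, the quantity $\kappa(h)n^{-s}$ is the leading term of the upper bound in [1, Theorem 23].

We also need a matching tail bound for features that are not identically distributed. Given pdfs $f_1,\dots,f_n$, let $g(k,x)=f_k(x)/n$, a pdf on the pairs $y=(k,x)$. For a function $\varphi(y)$, write $g(\varphi)$ and $v(\varphi)$ for its mean and variance under $g$, and put $\bar\varphi=n^{-1}\sum_k\varphi(k,X_k)$. The use of symmetric polynomials below goes back to [11].

**Theorem 3.** *Let the $X_k$ be $t$-wise independent with pdfs $f_k$. Let $0\le\varphi\le b$ and $0\le\xi\le1$, with $\xi\equiv1$ if $t$ is even. For $a,c\ge\gamma>0$,*

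$$\Pr\big(|\bar\varphi-g(\varphi)|\ge a,\ \bar\xi\ge c\big)\le n^{-s}\left[\frac{s!\,g(\xi)\,v(\varphi)^s}{c\,a^{2s}}+O(1/n)\right], \tag{7}$$

*where the implied constant depends only on $t$, $b$ and $\gamma$.*

*Proof.* Let $Y_k$ be $\varphi(k,X_k)$ minus its mean. Let $e_s$ be the elementary symmetric polynomial of degree $s$ in the $Y_k$, and put $U=s!\,n^{-s}e_s$. Counting the $s$-tuples with a repeated subscript gives
$$\big|U-(\bar\varphi-g(\varphi))^s\big|\le\binom s2\frac{b^s}{n}. \tag{8}$$
Every expectation below is a sum of terms involving at most $t$ features, and so may be computed as if the features were independent. Since $\sum\operatorname{Var}Y_k\le nv(\varphi)$, we have $\mathbb E\,e_s^2\le(nv(\varphi))^s/s!$.

For odd $t$, let $Y_k'$ be $\xi(k,X_k)$ minus its mean. Write $e_s=Y_ke'_{s-1}+e'_s$, where the primed polynomials omit $Y_k$. These two polynomials are orthogonal, so
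$$\mathbb E[Y_k'e_s^2]=\mathbb E[Y_k'Y_k^2]\ \mathbb E[(e'_{s-1})^2]=O(n^{s-1}).$$
Hence, for either parity of $t$,
$$\mathbb E[\bar\xi U^2]\le s!\,g(\xi)v(\varphi)^sn^{-s}+O(n^{-s-1}).$$
Markov's inequality and (8) give (7). ∎

## 3. UNFAVORABLE ALPHABETS

**Theorem 4.** *Let $h$ be a profile and $0<q<1$. Suppose that $W$ is $t$-wise independent with marginals $P$, and that $W\ge qQ^n$.*

*(i) If $D_1(h)\ge\delta$, then*
$$E_t(m,n)\ge\frac{(m-1)q}{1+(m-1)q}.$$

*(ii) If $D_2(h)\ge\delta$, then*
$$E_t^0(m,n)\ge\tfrac12\big(1-(1-q)^{m-1}\big).$$

*Proof.* In both examples the features are the $n$ rows of an array. Given $\Theta$, the columns are independent, and each has distribution $W$ or $Q^n$. The rows are therefore $t$-wise independent.

(i) Use $m-1$ columns. Under $\Theta_m$, every column has distribution $W$. Under $\Theta_i$, $i<m$, column $i$ has distribution $Q^n$ and the others have distribution $W$. In each feature, $\Theta_m$ is at distance $D_1$ from the other characters, and these are at distance $D_2\ge D_1$ from one another. So (1) holds.

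Take $p_i=qp_m$ for $i<m$. Since $W\ge qQ^n$, the character $\Theta_m$ has the largest posterior probability for every observation. The Bayes error probability is therefore $1-p_m$, which is the stated value.

(ii) Use $m$ columns and $p_i=1/m$. Under $\Theta_i$, column $i$ has distribution $Q^n$ and the others have distribution $W$. Any two characters are at distance $D_2$ in each feature.

Write $W=qQ^n+(1-q)R$ with $R$ a probability distribution. Let $S$ be the set of columns drawn from $Q^n$, including column $i$. The probability of $S$ given $\Theta_i$ is $q^{|S|-1}(1-q)^{m-|S|}$ for every $i\in S$. Hence, given $S$, the subscript of $\Theta$ is uniform on $S$ and independent of the array. Even a decision function which is told $S$ errs with probability at least $\frac12\Pr(|S|\ge2)$. ∎

## 4. RANK DECISION FUNCTIONS

We now show that no alphabet is asymptotically worse than these two. Put $g_i(k,x)=f_{ik}(x)/n$, and let $v_i$ denote variance under $g_i$. By (1), any two of the $g_i$ are at distance at least $\delta$. Fix an integer $b\ge2$ and a number $0<\eta<1$, and put $\gamma=\min(\delta^2/4,\eta/b)$.

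**Definition 2.** A *test* is a pair $(\varphi,\xi)$ as in Theorem 3. The character $\Theta_j$ *passes* the test if
$$|\bar\varphi-g_j(\varphi)|\le\eta\gamma\quad\text{and}\quad|\bar\xi-g_j(\xi)|\le\eta\gamma .$$
The test has *index at most $L$ for $(i,j)$* if, with $d=|g_j(\varphi)-g_i(\varphi)|$,
$$d\ge\gamma,\qquad g_j(\xi)\ge\gamma,\qquad s!\,\frac{g_i(\xi)}{g_j(\xi)}\Big(\frac{v_i(\varphi)}{d^2}\Big)^s\le L. \tag{9}$$

Apply Theorem 3 to $\varphi$ and $\xi$ separately. For any test, this gives
$$\Pr(\Theta_j\text{ fails}\mid\Theta_j)\le C_0n^{-s}, \tag{10}$$
where $C_0$ depends only on $t,\delta,b,\eta$.

If (9) holds and $\Theta_j$ passes, then $|\bar\varphi-g_i(\varphi)|\ge(1-\eta)d$ and $\bar\xi\ge(1-\eta)g_j(\xi)$. Hence
$$\Pr(\Theta_j\text{ passes}\mid\Theta_i)\le n^{-s}\big[(1-\eta)^{-2s-1}L+O(1/n)\big]. \tag{11}$$

The simplest test is the *pair test* of $j$ against $i$. Here $\varphi$ is the indicator of the Scheffé set $\{g_j>g_i\}$ (see [4]), and $\xi=\varphi$ if $t$ is odd. Put $\alpha=g_i(\varphi)$ and $\beta=g_j(\varphi)\ge\alpha+\delta$. The last expression in (9) is 0 if $\alpha=0$. Otherwise it equals $\kappa(h)$ for the profile with $P=(1-\alpha,\alpha)$ and $Q=(1-\beta,\beta)$. So the pair test has index at most $K_1$.

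We cannot give every character all $m-1$ pair tests, because the resulting sum of the bounds (10) would itself be of order $m/n^s$. We shall replace most of them by a bounded number of tests, each of which works against many characters.

**Definition 3.** Let $C$ be a set of $b$ subscripts. At each $y$, arrange the numbers $g_j(y)$, $j\in C$, in increasing order, breaking ties by subscript. Let $\rho_j(y)\in\{1,\dots,b\}$ be the rank of $j$. Put
$$h_l=\sum_{j\in C}\int_{\{\rho_j=l\}}g_j,\qquad\varphi_{C,j}=h_{\rho_j},\qquad\xi_{C,j}=\mathbf 1\{\rho_j=b\}.$$
Given a set $G$ containing $j$, the *rank tests of $j$ in $G$* are the tests $(\varphi_{C,j},1)$ and, for odd $t$, also $(\varphi_{C,j},\xi_{C',j})$. Here $C$ and $C'$ range over the $b$-element subsets of $G$ containing $j$.

The number $h_l$ is the integral of the $l$th smallest of the $g_j$. Thus $h_1\le\dots\le h_b$ and $\sum h_l=b$. Let $h_C$ be the step function with these heights and steps of length $1/b$. Then
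$$D_2(h_C)=\frac1{b^2}\sum_{l<l'}(h_{l'}-h_l)=\frac1{b^2}\sum_{\substack{j<j'\\ j,j'\in C}}\int|g_j-g_{j'}|\ \ge\ \delta\Big(1-\frac1b\Big). \tag{12}$$
In particular, $h_C$ is a profile. Put
$$L=\frac{1+\eta}{1-\eta}\,K_2\Big(\delta-\frac\delta b\Big),\qquad N=b\left(1+\Big\lfloor\frac{\log b}{\log(1+\eta)}\Big\rfloor\right).$$

**Theorem 5.** *For every $G$ and every $i$, fewer than $N$ members $j$ of $G$ lack a rank test in $G$ of index at most $L$ for $(i,j)$.*

*Proof.* We show that every set $B\subset G$ with $N$ members contains a $j$ which has such a test.

Consider any $b$-element set $C\subset B$, and write $\sigma_C,H_C$ for the parameters of $h_C$. Put $d_j=g_j(\varphi_{C,j})-g_i(\varphi_{C,j})$. At every $y$ the ranks form a permutation, so
$$\sum_{j\in C}d_j=\sum_l h_l^2-b=b\sigma_C^2,\qquad \sum_{j\in C}v_i(\varphi_{C,j})\le\sum_{j\in C}g_i\big((\varphi_{C,j}-1)^2\big)=b\sigma_C^2 .$$
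Hence some $j\in C$ has $2d_j\ge\sigma_C^2+v_i(\varphi_{C,j})$. By (6), (12) and the inequality of the arithmetic and geometric means, this $j$ satisfies
$$d_j\ge\sigma_C^2/2\ge\delta^2/4,\qquad d_j^2\ge\sigma_C^2\,v_i(\varphi_{C,j}). \tag{13}$$
If $t$ is even, the test $(\varphi_{C,j},1)$ has index at most $\kappa(h_C)$. This is at most $L$ by (12), and we are done.

Let $t$ be odd. We have $\sum_{j\in C}g_j(\xi_{C,j})=H_C\ge1$ and $\sum_{j\in C}g_i(\xi_{C,j})=1$. Therefore some $j\in C$ satisfies
$$g_j(\xi_{C,j})\ge(1-\eta)H_C\,g_i(\xi_{C,j})+\eta/b. \tag{14}$$
This need not be the $j$ of (13), so we must choose $C$ with some care.

For $j\in B$, let $T_j$ be the largest $H_C$ among the $b$-element sets $C\subset B$ for which $j\in C$ and (14) holds. Put $T_j=1$ if there is no such set. In either case, one of the functions $\xi$ allowed in the rank tests of $j$ satisfies
$$g_j(\xi)\ge\gamma,\qquad \frac{g_i(\xi)}{g_j(\xi)}\le\frac1{(1-\eta)T_j}. \tag{15}$$

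All $T_j$ lie in $[1,b]$. By the choice of $N$, there is a $b$-element set $C\subset B$ on which the $T_j$ differ by a factor of at most $1+\eta$. One member of $C$ satisfies (14), and so has $T_j\ge H_C$. Consequently every member has $T_j\ge H_C/(1+\eta)$.

Take the member satisfying (13), and combine $\varphi_{C,j}$ with the $\xi$ of (15). This test has index at most $\frac{1+\eta}{1-\eta}\kappa(h_C)\le L$. ∎

**Definition 4.** Fix $0<\theta<1$ and put $r=\lceil N/\theta^2\rceil$. Divide the alphabet into $\lceil m/r\rceil$ groups of at most $r$ characters. Call a character *frequent* if its probability exceeds $1/(\theta m)$, and *rare* otherwise. Assign tests as follows.

(a) Every character receives the pair tests against all frequent characters other than itself.

(b) Every rare character receives its rank tests in its own group.

(c) A rare $\Theta_j$ also receives the pair test against each $i\ne j$ for which none of these rank tests has index at most $L$ for $(i,j)$.

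A character is *accepted* if it passes all its tests. The *rank decision function* chooses the most probable accepted rare character, breaking ties by subscript. If there is none, it chooses any accepted frequent character. If no character is accepted, it chooses arbitrarily.

**Theorem 6.** *For fixed $t\ge2$ and $\delta$,*
$$\limsup_{m,n\to\infty}\frac{n^s}{m}E_t(m,n)\le\max\Big\{K_1,\frac{K_2}2\Big\},\qquad \limsup_{m,n\to\infty}\frac{n^s}{m}E_t^0(m,n)\le\frac{K_2}2 .$$

*Proof.* We bound the error probability $P_e$ of the rank decision function.

First consider the event that the true character is not accepted. There are at most $\theta m$ frequent characters. Each character has at most $c_r$ rank tests, where $c_r$ depends only on $r$. By Theorem 5, the total number of tests assigned in (c) is at most
$$mN(m/r+1)\le\theta^2m^2+Nm,$$
and each belongs to a character of probability at most $1/(\theta m)$. By (10), the event has probability at most
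$$C_0n^{-s}\,(2\theta m+c_r+N/\theta).$$

Now suppose that the true character $\Theta_i$ is accepted, but $\Theta_j$ is chosen. There are two possibilities.

If $\Theta_i$ is frequent, then $\Theta_j$ has passed a test of index at most $K_1$ for $(i,j)$. The weights $p_i$ of these pairs $(i,j)$ add up to at most $m\pi$, where $\pi$ is the total probability of the frequent characters.

If $\Theta_i$ is rare, then $\Theta_j$ is rare and precedes $\Theta_i$ in the order of preference. It has passed a test of index at most $L$ for $(i,j)$, since $K_1\le L$. Each unordered pair of rare characters occurs once, with weight $\min(p_i,p_j)\le(p_i+p_j)/2$. These weights add up to at most $m(1-\pi)/2$.

By (11), therefore,
$$\frac{n^s}{m}P_e\le C_0\Big(2\theta+\frac{c_r+N/\theta}{m}\Big)+\frac{\pi K_1+(1-\pi)L/2}{(1-\eta)^{2s+1}}+O(1/n),$$
uniformly over all systems satisfying (1). Let $m,n\to\infty$, and then let $\theta\to0$; note that $C_0$ does not depend on $\theta$. Finally let $\eta\to0$ and $b\to\infty$, so that $L\to K_2$ by Theorem 1. This proves the first assertion. If all $p_i=1/m$, then $\pi=0$, which proves the second. ∎

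## 5. APPLICATIONS AND EXAMPLES

**Theorem 7.** *Fix $t\ge2$ and $0<\delta<1$. If $m\to\infty$ and $m/n^s\to0$, then both relations in (2) hold.*

*Proof.* The upper bounds are Theorem 6. For the lower bounds, take $l\in\{1,2\}$ and any $0<\kappa<K_l$. Choose a profile with $D_l(h)\ge\delta$ and $\kappa(h)>\kappa$. By Theorem 2, we may apply Theorem 4 with $q=\kappa n^{-s}$. Since $mq\to0$, its two bounds are asymptotic to $mq$ and $mq/2$. Let $\kappa\to K_l$, and use $E_t\ge E_t^0$. ∎

The same example shows that $E_t(m,n)\to1$ if $n\to\infty$ and $m/n^s\to\infty$. In Theorem 4(i), every feature separates every pair of characters, and yet the Bayes decision function may ignore the features altogether.

**(a) The worst alphabet.** Let $t$ be even. The first example of Theorem 4, with one dominant character, is asymptotically worst when $(V_1/V_2)^s\le2$. Otherwise the second example, with equally likely characters, is asymptotically worst. We have
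$$9/8<V_1/V_2\le4/3 .$$
Indeed, the ratio equals $4/3$ for $\delta\le1/3$, and $9\delta/(9\delta-1)$ for $\delta\ge1/2$. Between these values, $V_2\ge3\delta^2$ and $8V_1-9V_2\ge(4\delta-1)^2>0$.

Hence, for every $\delta$, the first example is worst for $t=2$ and $t=4$, and the second for all even $t\ge12$. For $\delta\le1/3$ the change occurs between $t=4$ and $t=6$.

**(b) $M$-dependence.** Suppose only that, given $\Theta$, any two features more than $M$ places apart are independent. Put $n'=\lceil n/(M+1)\rceil$. Then the supremum of the Bayes error probability under (1) is exactly $E_2(m,n')$.

To see this, note that $X_1,X_{M+2},X_{2M+3},\dots$ are $n'$ pairwise independent features. Conversely, repeating each of $n'$ pairwise independent features $M+1$ times, and keeping the first $n$, gives a system of the stated kind with the same error probability.

For fixed $M$ and $\delta\le1/2$, as $m\to\infty$ and $m/n\to0$, the worst error probability is therefore asymptotic to
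$$\frac{(M+1)\,m}{4n\delta^2}.$$
Under the stronger condition of [6], the selected features are mutually independent, and the error probability decreases exponentially in $n'$. The two meanings of $M$-dependence thus call for numbers of features of order $m$ and $\log m$, respectively.

**(c) Growing order of independence.** The following bounds are less precise than (2), but allow $t$ to vary.

**Theorem 8.** *For all $m\ge2$, $s\ge1$, $0<\delta\le1/2$ and $n\delta^2\ge s/2$,*
$$\frac14\min\Big\{1,(m-1)\Big(\frac{s}{41n\delta^2}\Big)^s\Big\}\le E^0_{2s}(m,n)\le E_{2s}(m,n)\le m\Big(\frac{4s}{n\delta^2}\Big)^s .$$

*Proof.* For the upper bound, compare each pair $i<j$ by means of $\varphi=\mathbf 1\{g_j>g_i\}$, with the threshold for $\bar\varphi$ midway between $g_i(\varphi)$ and $g_j(\varphi)$. Choose a character which wins all its comparisons, if there is one.

The true character loses a comparison only if $\bar\varphi$ deviates from its mean by at least $\delta/2$. The central moment of $\bar\varphi$ of order $2s$ is the same as for independent features. By Hoeffding's inequality it is at most $2\,s!\,(2n)^{-s}$. Apply Markov's inequality and add over the $m-1$ comparisons.

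For the lower bound we follow the duality argument of [8]. Let $P$ be uniform on $\{-1,1\}$, and let $Q$ have mean $2\delta$. The corresponding profile has $D_2=\delta$. Let $p\ge0$ be a polynomial of degree at most $2s$ on $\{-1,1\}^n$. By [7, Theorem 9.22], $\|p\|_2\le e^{2s}\|p\|_1$, the norms being taken under $P^n$. Expanding $p$ in monomials and using Schwarz's inequality, we get
$$\int p\,dQ^n\le\|p\|_2\Big(\sum_{d\le2s}\binom nd(4\delta^2)^d\Big)^{1/2}\le\Big(\frac{2e^3n\delta^2}{s}\Big)^s\int p\,dP^n .$$
Here we used $\sum_{d\le2s}x^d/d!\le(ex/2s)^{2s}$ with $x=4n\delta^2\ge2s$.

Put $q=(s/(41n\delta^2))^s$. Since $2e^3<41$, the functional $p\mapsto\int p\,d(P^n-qQ^n)$ is nonnegative on all such $p$. By Farkas' lemma, it is represented on the polynomials of degree at most $2s$ by a nonnegative measure $R$. Then $W=qQ^n+R$ is $2s$-wise independent with marginals $P$. Apply Theorem 4(ii), together with $1-(1-q)^{m-1}\ge\frac12\min\{1,(m-1)q\}$. ∎

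Fix $\delta\le1/2$, and let $n=\lceil c\,\delta^{-2}\log m\rceil$. If $s=o(\log m)$, the lower bound equals $1/4$ for large $m$, however large the constant $c$ is. If $s=\lceil\log m\rceil$ and $c=12$, the upper bound tends to 0. Since $E_t$ and $E_t^0$ are nonincreasing in $t$, odd $t$ is covered as well.

**(d) Numerical comparison.** Let $\delta\le1/3$. The table gives the coefficient of $m/(n\delta^2)^s$ in (2). Its last column is the leading coefficient obtained by adding Markov's inequality for the moment of order $t$ over the $m-1$ pair comparisons.

*Table: Worst error probability and the moment bound*

| $t$ | Arbitrary $p_i$ | Equal $p_i$ | Moment bound |
|---|---|---|---|
| 2 | 1/4 | 1/6 | 1 |
| 4 | 1/8 | 1/9 | 3 |
| 6 | 1/9 | 1/9 | 15 |
| 8 | 4/27 | 4/27 | 105 |

The entries in the two middle columns cannot be lowered by any decision function, even one that knows the joint distribution of the features. The examples which show this use features whose number of values grows with $m$, as (1) permits.
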